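# The Byzantine Tolerance of Synchronously Imitating UAV Swarms on Regular Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When unmanned aerial vehicles (UAVs) imitate the reporting strategies of their neighbors, a few Byzantine reports can mislead the whole swarm. Existing defenses predict the mean error of the swarm under an attack with fixed, known statistics. This paper determines what any fusion rule can achieve against an adaptive attacker. The model has $N$ UAVs with sensing error $\varepsilon$ on a known $k$-regular graph. They start honest, broadcast their reports, and all revise their strategies in every slot. Three results are proved. First, under neutral imitation (zero selection intensity), the tolerable number of false reports per slot is $\Theta(N/\sqrt k)$ on every such graph, for missions of length $T$ with $\ln 2k\ll T\le e^{o(N/k)}$. Second, on near-Ramanujan graphs of growing degree $k=o(N/\ln N)$, and for $\sqrt k\ll T\le e^{o(N/k)}$, the asymptotically exact tolerance of causal fusion is found for every smooth conformity rule with a uniformly increasing mean response and no bias toward misreporting. For neutral imitation it is $(1-2\varepsilon)^2N/\sqrt{2\pi k}$. Third, for neutral imitation on these graphs, the exact exponent of the longest reliable mission is found at every positive fraction of this threshold. The optimal rule withstands the full attack budget in every slot. Beyond its limits, spending that budget once blinds every fusion rule permanently.

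## I. Introduction

UAV swarms compensate for unreliable sensors by cooperating. One form of cooperation is imitation-based conformity, in which each UAV compares its neighbors' reports with its own perception and copies the behavior it infers from them. Imitation also gives an attacker leverage, because normal UAVs repeat a lie long after it was told.

Ren et al. [1], building on [2], [3], analyze this effect with death-birth (DB) updating [4]. Their attackers flip reports independently with probability $P_a$. In their zeroth-order model, the majority is eventually misled exactly when $P_a>1/2$, for every positive ratio $\beta$ of malicious to normal UAVs. Their fusion center recovers the state by predicting the mean error from $\beta$ and $P_a$.

This defense has nothing to work with at $P_a=1/2$, where the stationary mean of the reports is uninformative. It also gives no guarantee against an attacker who changes tactics, and the follow-up article [5] lists the resulting dynamic game as an open challenge. For independent sensors, the basic security parameter is the attack size that blinds the fusion center [6], [7]. To our knowledge, no counterpart against adaptive attacks is known for an imitating swarm.

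This paper computes that parameter for synchronous updating on regular graphs. The starting observation is that neutral imitation acts as a noisy differential encoder. A report is a neighbor's previous report multiplied by the change in the sender's own perception. The state therefore survives in the correlations between consecutive slots, even after it has vanished from the mean. These correlations are carried by neighborhood fluctuations of size $k^{-1/2}$, and this size sets the tolerance. The contributions are as follows.

- **A square-root law (Theorems 1 and 2).** Under neutral imitation on any $k$-regular graph with $k=o(N)$, a rule that needs only the graph withstands $\Omega(N/\sqrt k)$ false reports per slot for $e^{\Omega(N/k)}$ slots. Matching attacks show that both orders are optimal, apart from a mixing period of order $\ln 2k$.
- **The exact tolerance (Theorem 3).** On expanders of growing degree (Assumption 1), one formula gives the threshold of causal fusion for all smooth monotone rules without a bias toward misreporting (Assumption 2). It covers DB updating with selection and shows when selection begins to help.
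- **The exact lifetime (Theorem 4).** Under neutral imitation on these expanders, a clipped correlation rule attains the optimal exponent of the mission length at each positive fraction of the threshold.

Section II discusses earlier work, and Section III defines the game. Section IV treats arbitrary regular networks, Section V the exact tolerance, and Section VI the lifetime. Section VII concludes.

## II. Related Work

For conditionally independent sensors, Marano, Matta and Tong [6] found the blinding fraction and an optimal attack of water-filling type. Kailkhura et al. [7] treated the Bayesian problem, and Abrardo et al. [8] a game over flipping probabilities. In these models normal nodes ignore one another, and blinding takes a constant fraction of the network. Attacks on linear consensus [9] and on sequential social learning [10] involve interaction, but there the nodes combine evidence rather than copy strategies.

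The closest works are those of Lin et al. [2] and Ren et al. [1], [3], [5], from which the strategy model is taken. They study population dynamics under a specified attack and design a fusion rule for it. The present results optimize over all attacks and all fusion rules, and are proved for the random process on the graph rather than for a mean-field equation.

Neutral imitation is a relative of the noisy voter model. Observations of voter dynamics have been used to learn about an unknown graph [11], [12], in [12] through lagged correlations. Here the graph is known, the unknown is a changing state, and an attacker shapes the correlations.

Three further ideas are borrowed. The attacker with a per-round budget is standard in consensus dynamics [13]. Decoding from products of consecutive symbols is classical differential detection. The clipping in Section VI follows Huber's robust test [14], and the matching attack resembles the water-filling of [6].

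## III. System Model and Game Formulation

The swarm is a simple $k$-regular graph on $N$ UAVs, and $P$ is its adjacency matrix divided by $k$. Binary quantities take the values $\pm1$. The states $\theta^1,\theta^2,\dots$ are independent and uniform. UAV $i$ senses $u_i^t=\theta^te_i^t$, where each $e_i^t$ independently equals $-1$ with a fixed probability $\varepsilon\in(0,1/2)$. Put
$$\lambda=1-2\varepsilon,\qquad c=\lambda^2 .$$

**Strategy space.** A UAV is honest ($s_i^t=1$) or misled ($s_i^t=-1$), and intends to report $y_i^t=s_i^tu_i^t$. As in [1], all UAVs start honest.

**Attack model.** The attacker knows the states and everything that has happened so far, including $y^t$. In each slot it alters at most $m$ entries of $y^t$. This includes any behavior of $m$ permanently compromised UAVs. The resulting reports $r^t$ are broadcast, so neighbors and the fusion center receive the same values. Write $\delta=2m/N$.

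**Strategy update rule.** Let $x^t=Pr^t$ be the vector of neighborhood averages. After every slot, all UAVs independently draw new strategies with means
$$\bar s_i^{t+1}=f(u_i^tx_i^t),\tag{1}$$
where $f:[-1,1]\to[-1,1]$ is the *conformity rule*. Set $\bar s_i^1=1$.

In DB updating, a UAV regards the neighbors that agree with its perception as honest, and copies a neighbor chosen in proportion to fitness. With selection intensity $\alpha$, the payoffs of [1], and a fraction $p=(1+x)/2$ of agreeing neighbors, this gives
$$f_\alpha(x)=\frac{p\pi_n-(1-p)\pi_m}{p\pi_n+(1-p)\pi_m},\qquad
\begin{aligned}\pi_n&=1-\alpha+\alpha[pu_{ns}+(1-p)u_{nd}],\\ \pi_m&=1-\alpha+\alpha[(1-p)u_{ms}+pu_{md}].\end{aligned}\tag{2}$$
The case $\alpha=0$ is *neutral imitation*, $f(x)=x$. A UAV with $k_m$ flipping neighbors is then misled with probability $2\varepsilon(1-\varepsilon)+ck_m/k$, which is exactly the zeroth-order transition probability of [1]. For $\alpha>0$, the fitness in [1] also depends on a neighbor's unobserved sensing error, whereas (2) uses only what the UAV perceives.

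**Objectives.** The fusion center knows the graph, $\varepsilon$, $f$ and $m$. All limits are taken as $N\to\infty$.

- A causal fusion rule *tracks for $T$ slots* if $\Pr(\hat\theta^t=\theta^t\text{ for all }t\le T)\to1$, uniformly over attacks within the budget.
- An attack *blinds from slot $T$* if, uniformly in $t\ge T$, every estimator of $\theta^t$ from all past and future reports is correct with probability at most $1/2+o(1)$.

For comparison, majority voting without conformity tolerates nearly $(1/2-\varepsilon)N$ alterations per slot.

**Notation.** For vectors, $\langle w\rangle=N^{-1}\sum_iw_i$ and $\|w\|_p=\langle|w|^p\rangle^{1/p}$. Products and functions act entrywise. The symbol $[z]_\tau$ denotes $z$ clipped to $[-\tau,\tau]$, and $Z$ is a standard normal variable. Define the normalized variables
$$Y^t=\theta^ty^t=s^te^t,\qquad R^t=\theta^tr^t,\qquad X^t=PR^t,\qquad \mu^t=\langle R^t\rangle .$$
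Then $\|R^t-Y^t\|_1\le\delta$ and $\bar s^{t+1}=f(e^tX^t)$. Let $\mathcal F_t$ be the full history up to the broadcast of $r^t$. Given $\mathcal F_{t-1}$, the $2N$ variables $s_i^t,e_i^t$ are independent. With $f_e,f_o$ the even and odd parts of $f$, the *mean response* is
$$g(x)=\lambda[(1-\varepsilon)f(x)+\varepsilon f(-x)]=\lambda f_e(x)+cf_o(x).$$

Besides Hoeffding's inequality, two facts are used repeatedly. First, suppose a function of independent variables changes by at most $d_j$ with its $j$th variable. Then its variance is at most $\frac14\sum d_j^2$, and a one-sided deviation $z$ from its mean has probability at most $\exp(-2z^2/\sum d_j^2)$ [15]. Second, a sign of mean $b$ can be *rebiased* to mean $b'$, using only its value and a fresh coin, with total flip probability $|b-b'|/2$.

## IV. Square-Root Law on Arbitrary Regular Networks

This section first gives a fusion rule for neutral imitation and then constructs attacks of the same order.

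### A. Differential Fusion

For an odd function $\psi$, define the rule
$$\hat\theta^1=\operatorname{sgn}\langle r^1\rangle,\qquad \hat\theta^{t+1}=\hat\theta^t\operatorname{sgn}\langle r^{t+1}\psi(x^t)\rangle .\tag{3}$$
It has no decision delay and takes $O(Nk)$ operations per slot. All its decisions up to slot $T$ are correct if $\langle R^1\rangle>0$ and $\langle R^{t+1}\psi(X^t)\rangle>0$ for every $t<T$.

**Theorem 1 (Achievability).** *Let $f(x)=x$ and $A=c(1-\lambda)/\sqrt{2k}$. On every $k$-regular graph, and against every attack with $m\le NA/8$, rule (3) with $\psi=\operatorname{sgn}$ errs in the first $T$ slots with probability at most $2T\exp(-NA^2/128)$.*

*Proof.* Condition on $\mathcal F_{t-1}$. The $Y_j^t$ are independent, with means in $[-\lambda,\lambda]$. Each can therefore be generated as a fair sign with probability $1-\lambda$, and as some other sign otherwise. A sum of $n\le k$ fair signs has expected modulus at least $\sqrt{n/2}\ge n/\sqrt{2k}$ [16]. By symmetry, adding an independent term cannot reduce this. Hence $\mathbb E|(PY^t)_i|\ge(1-\lambda)/\sqrt{2k}$.

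The graph has no loops, so $e_i^t$ is independent of $(PY^t)_i$. Thus $V=\lambda\langle e^t|PY^t|\rangle$ has mean at least $A$. Changing one pair $(e_j^t,Y_j^t)$ changes $V$ by at most $4/N$, so $V>3A/4$ except with probability $\exp(-NA^2/128)$. Since $\|X^t-PY^t\|_1\le\delta$,
$$\mathbb E[\langle Y^{t+1}\operatorname{sgn}X^t\rangle\mid\mathcal F_t]=\lambda\langle e^t|X^t|\rangle\ge V-\delta .$$
The average on the left falls $A/4$ below its mean with probability at most $\exp(-NA^2/32)$. The attack in slot $t+1$ lowers it by at most $\delta\le A/4$. Outside these two events, $\langle R^{t+1}\operatorname{sgn}X^t\rangle>0$. Slot 1 follows from Hoeffding's inequality and $\mathbb E\langle Y^1\rangle=\lambda\ge A$. A union bound finishes the proof. ∎

**Remark 1.** Suppose instead that the attackers are those of [1], with $P_a=1/2$ and any $\beta$. They simply have $\bar s_i^t=0$. Restricting $V$ to normal UAVs gives the same bound with $A/(1+\beta)$ in place of $A$. The state is therefore recoverable even at the majority-flip point of [1].

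### B. Erasing One State Transition

All attacks below are defined in the normalized variables, so they and the process $(R^t)$ are independent of the states. Their aim is the following property for some random slot $\sigma$:

> **(S)** Given $\sigma$ and $(R^j)_{j<\sigma}$, the sequence $(R^j)_{j\ge\sigma}$ has the same law as its negative.

Under (S), negating both $\theta^j$ and $R^j$ for all $j\ge\sigma$ preserves the joint law and every report. Given $\sigma\le t$, every estimator of $\theta^t$ is then correct with probability exactly $1/2$.

Making one slot of reports uniform need not give (S), because each sensing error affects two consecutive reports. The next lemma measures this dependence. Let $\mathcal G_t$ be generated by $\mathcal F_{t-1}$, $Y^t$, and the attacker's coins in slot $t$.

**Lemma 1.** *Let $|f'|\le M$, and let $R^t$ be $\mathcal G_t$-measurable. Given $\mathcal G_t$, the $e_i^t$ are independent, with means $\bar e_i^t$ satisfying $|\bar e_i^t-\lambda|\le2|\bar s_i^t|$. The $Y_i^{t+1}$ are also independent, with means $b_i$ satisfying*
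$$\|b-g(X^t)\|_1\le2M\|\bar s^t\|_2\|X^t\|_2 .\tag{4}$$
*For neutral imitation, $b_i=\lambda\bar e_i^tX_i^t$.*

*Proof.* The pairs $(e_i^t,Y_i^t)$ are independent given $\mathcal F_{t-1}$. Bayes' rule gives
$$\bar e_i^t-\lambda=\frac{(1-\lambda^2)Y_i^t\bar s_i^t}{1+\lambda Y_i^t\bar s_i^t},$$
which proves the first claim. By (1), $b_i=g(X_i^t)+\lambda(\bar e_i^t-\lambda)f_o(X_i^t)$. The Cauchy–Schwarz inequality gives (4). ∎

The attacker can now wait until chance removes part of the signal, remove the rest itself, and repair the residual dependence one slot later.

**Lemma 2 (Erasure).** *Let $f(x)=x$, suppose nothing has been altered up to slot $t$, and condition on $\mathcal G_t$. Choose each $b_i'$ between $0$ and $b_i$, and put*
$$D=\sum_i\frac{(b_i-b_i')^2}{2(1-b_i^2)},\qquad \bar K=\frac N2\|b'\|_1+N\Big(\|X^t\|_2^2+\frac1k\Big).$$
*Let $h>0$ satisfy $\zeta:=2D/((1-\lambda)h)^2<1$. There is a trigger event, decided from $Y^{t+1}$ and a coin, of probability at least $(1-\zeta)e^{-D-h}$. There is also an attack confined to slots $t+1$ and $t+2$ such that, given the trigger, the process is within total variation distance $\zeta$ of one in which:*

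1. *$(R^j)_{j>t}$ has the same law as its negative;*
2. *for each $d>0$, more than $\bar K+d$ reports are altered with probability at most $3\bar K/d^2$.*

*Proof.* **The trigger.** Let $Q_b$ be the product law of signs with means $b$, and let $\ell=\ln(Q_{b'}/Q_b)$. As a function of $b_i'$, the divergence between the $i$th factors has second derivative $1/(1-b_i'^2)\le1/(1-b_i^2)$. So $\ell$ has mean at most $D$ under $Q_{b'}$. Its $i$th term has modulus at most $|b_i-b_i'|/(1-\lambda)$, so its variance is at most $2D/(1-\lambda)^2$. Hence $\Gamma=\{\ell\le D+h\}$ satisfies $Q_{b'}(\Gamma)\ge1-\zeta$.

When $Y^{t+1}\in\Gamma$, trigger with probability $\exp(\ell(Y^{t+1})-D-h)$. The trigger has probability $e^{-D-h}Q_{b'}(\Gamma)$, and given it, $Y^{t+1}$ has law $Q_{b'}(\cdot\mid\Gamma)$. Replace this law by $Q_{b'}$, keeping the conditional law of everything else given $Y^{t+1}$. This costs at most $\zeta$ in total variation.

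**The attack.** In slot $t+1$, rebias each $Y_i^{t+1}$ from $b_i'$ to $0$. Then $R^{t+1}$ is uniform. By Lemma 1, given $\mathcal G_{t+1}$, the strategies $s_i^{t+2}$ are independent with means $\bar e_i^{t+1}X_i^{t+1}$. Rebias them to signs $\tilde s_i$ of mean $\lambda X_i^{t+1}$, and set $R^{t+2}=\tilde s\,e^{t+2}$. Make no further alterations.

Negating $R^{t+1}$ negates the law of $\tilde s$. Since $f$ is odd, it then negates the law of all later reports, with the errors $e^{t+2},e^{t+3},\dots$ held fixed. This proves claim 1.

**The cost.** The number $K_1$ of flips in slot $t+1$ has mean $N\|b'\|_1/2$, and its variance is at most its mean. In slot $t+2$, Lemma 1 bounds the $i$th flip probability by $|X_i^t||X_i^{t+1}|$. The number of flips is thus dominated by a sum $K_2$ of conditionally independent Bernoulli variables with these parameters.

Since $R^{t+1}$ is uniform, $\mathbb EK_2\le N\|X^t\|_1/\sqrt k\le\frac N2(\|X^t\|_2^2+1/k)$. Changing $R_j^{t+1}$ changes the sum of the parameters by at most $2(P|X^t|)_j$. Hence $\operatorname{Var}K_2\le\mathbb EK_2+N\|X^t\|_2^2$. It follows that $K_1+K_2$ has mean at most $\bar K$ and variance at most $2\operatorname{Var}K_1+2\operatorname{Var}K_2\le3\bar K$. Chebyshev's inequality gives claim 2. ∎

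### C. Blinding Attacks

Lemma 2 is used in the following *waiting attack*. Divide time into blocks of length $t_0$. In the next-to-last slot $t$ of each block, check a $\mathcal G_t$-measurable *readiness* condition. If it holds, test for the trigger. At the first trigger, carry out the two-slot attack, aborting if the budget runs out, and then stop forever.

Suppose readiness has probability at least $1/2$ given any history before the block, and the trigger then has probability at least $p$. No trigger occurs by slot $T$ with probability at most $\exp(-p\lfloor T/t_0\rfloor/2)$. By (S), the attack blinds from slot $T$ provided that
$$pT/t_0\to\infty,\qquad \zeta\to0,\qquad \Pr(\text{abort})\to0 .\tag{5}$$

**Theorem 2 (Converse).** *Let $f(x)=x$. There is a constant $C=C(\varepsilon)$ such that the following hold on every sequence of $k$-regular graphs.*

*(a) If $T/\ln2k\to\infty$, an attack that alters at most $CN/\sqrt k$ reports in total blinds from slot $T$.*

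*(b) If $N/k\to\infty$ and $T\ge e^{CN/k}\ln2k$, an attack that alters at most $CN/k$ reports in total blinds from slot $T$.*

*(c) Suppose $\gamma=(2/\varepsilon)\sqrt{(\ln N)/k}\le1$, and each UAV is compromised in advance, independently with probability $\gamma$. These UAVs can blind from slot $\lceil C\ln2k\rceil$ by deviating in one agreed slot, using only their own perceptions and their neighbors' reports.*

*Proof.* Without attack, $X^{t+1}$ has conditional mean $\lambda P(e^tX^t)$, and each entry has conditional variance at most $1/k$. Therefore
$$\mathbb E[\|X^{t+1}\|_2^2\mid\mathcal F_t]\le c\|X^t\|_2^2+1/k .$$
By Markov's inequality, the readiness condition $\|X^t\|_2^2\le4/((1-c)k)$ has probability at least $1/2$ for a suitable block length $t_0=O(\ln2k)$. Recall that $|b_i|\le\lambda|X_i^t|$.

For (a), take $b'=b$ and $h=1$. Then $D=0$ and $\bar K=O(N/\sqrt k)$. For (b), take $b'=0$ and $h=(N/k)^{3/4}$. Then $D$ and $\bar K$ are $O(N/k)$. In both cases (5) holds for large $C$.

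For (c), all UAVs first follow the protocol. Hoeffding's inequality gives $\|X^{t+1}\|_\infty\le\lambda\|X^t\|_\infty+2\sqrt{(\ln N)/k}$, except with probability $2/N$ per slot. So $\|X^t\|_\infty\le\gamma$ with probability $1-o(1)$ at a fixed slot $t=O(\ln2k)$.

In slot $t+1$, each compromised UAV draws its strategy with mean $[-(1-\gamma)u_i^tx_i^t/\gamma]_1$, and afterwards it follows the protocol again. The compromised set is independent of the history up to slot $t$. When $\|X^t\|_\infty\le\gamma$, averaging over this set makes the $s_i^{t+1}$ independent fair signs. This gives (S) with $\sigma=t+1$ on that event. ∎

Theorems 1 and 2 show that the tolerance is $\Theta(N/\sqrt k)$ whenever $\ln2k\ll T\le e^{o(N/k)}$. Under neutral imitation, a better connected swarm is thus easier to blind.

## V. Exact Tolerance under General Conformity Rules

This section determines the leading constant and includes selection. It first derives the neighborhood statistics under attack, and then solves the game.

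### A. Neighborhood Statistics under Attack

**Assumption 1 (Expansion).** *The degree satisfies $k\to\infty$ and $k=o(N/\ln N)$. On vectors of zero mean, $P$ has operator norm at most $\kappa/\sqrt k$, for a constant $\kappa$.*

Random regular graphs, the main topology of [1], satisfy the spectral condition with high probability [17], [18].

**Assumption 2 (Smooth monotone conformity).** *The rule $f$, which may depend on $N$, is twice continuously differentiable and has $f(0)\ge0$. For a constant $M$, $|f'|\le M$, $|f''|\le M$ and $g'\ge1/M$ on $[-1,1]$.*

Under the payoff ordering of [1], the DB rule (2) satisfies Assumption 2 for all small $\alpha$, because $f_\alpha$ tends to the identity in $C^2$. For the payoffs $(u_{ns},u_{nd},u_{ms},u_{md})=(0.8,0.6,0.6,0.4)$ used there and $\varepsilon\le1/4$, it does so for every $\alpha\in[0,1]$. Indeed, with $\nu=\alpha/(5-2\alpha)\le1/3$ and $w=\nu(1+x)/2$,
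$$f_\alpha(x)=\frac{x+w}{1+wx},\qquad f_\alpha'(x)=\frac{1-w^2+\nu(1-x^2)/2}{(1+wx)^2}\in[0.5,\,1.3].$$

Under Assumption 1, write
$$X^t=\mu^t+W^t/\sqrt k,\qquad\text{so that}\quad\langle W^t\rangle=0,\quad\|W^t\|_2\le\kappa .$$
The next two lemmas show that the attacker can steer the mean $\mu^t$ but cannot suppress the fluctuations $W^t$. Their bounds are uniform over attacks, slots and histories.

**Lemma 3 (Mean).** *Under Assumptions 1 and 2, fix $\eta>0$. Given $\mathcal F_{t-1}$, with probability $1-e^{-\Omega(N/k)}$,*
$$|\langle Y^{t+1}\rangle-g(\mu^t)|\le\eta(\delta+k^{-1/2}).$$

*Proof.* Drop the superscript $t$. Taylor's formula and $\langle W\rangle=0$ give
$$\mathbb E[\langle Y^{t+1}\rangle\mid\mathcal F_t]=g(\mu)+\lambda f_o(\mu)\langle e-\lambda\rangle+\lambda f_o'(\mu)\frac{\langle eW\rangle}{\sqrt k}+O(1/k).$$
Since $\|R-Y\|_2^2\le2\delta$, Assumption 1 gives
$$\frac{\langle eW\rangle}{\sqrt k}=\langle e\,PY\rangle-\langle e\rangle\langle Y\rangle+O\big(\sqrt{\delta/k}\big),$$
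and $\sqrt{\delta/k}\le k^{-1/4}(\delta+k^{-1/2})$. Given $\mathcal F_{t-1}$, the absence of loops gives $\mathbb E\langle e\,PY\rangle=\lambda\mathbb E\langle Y\rangle$.

Each of $\langle e\,PY\rangle$, $\langle e\rangle$ and $\langle Y\rangle$ has differences $O(1/N)$ in the independent pairs $(e_j,Y_j)$. So each is within any fixed multiple of $k^{-1/2}$ of its mean with probability $1-e^{-\Omega(N/k)}$. The same holds for $\langle Y^{t+1}\rangle$ given $\mathcal F_t$. Combining these estimates proves the lemma. ∎

**Lemma 4 (Fluctuations).** *Suppose in addition that $\delta\to0$ and $f(0)\to0$. For each $\eta>0$ there is $\rho>0$ such that the following holds with probability $1-e^{-\Omega(N)}$, given the history before slot $t-1$. We have $|\langle e^t\rangle-\lambda|\le\eta$, and if $|\mu^t|\le\rho$, then*
$$|\langle\phi(W^t)\rangle-\mathbb E\phi(Z)|\le\eta,\qquad|\langle(e^t-\lambda)\phi(W^t)\rangle|\le\eta\tag{6}$$
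*for all $1$-Lipschitz functions $\phi$ with $|\phi(0)|\le1$.*

*Proof.* **Uniform reports.** Let $z$ be a uniform sign vector independent of $e=e^t$, and let $W(z)=\sqrt k(Pz-\langle z\rangle)$. Fix $\phi$. The term $\sqrt k\langle z\rangle$ tends to $0$ in probability. The average $\langle\phi(\sqrt kPz)\rangle$ has mean $\mathbb E\phi(Z)+o(1)$ by the central limit theorem, and variance at most $k/N$ by bounded differences. Given $z$, the average $\langle(e-\lambda)\phi(W(z))\rangle$ has mean $0$ and variance $O(1/N)$.

Replacing $\phi(w)$ by $\phi([w]_K)$ changes these quantities by $O(1/K)$, since $\|W(z)\|_2\le\kappa$. On $[-K,K]$, the functions $\phi$ have finite nets in the supremum norm. Hence the set $\mathcal A$ of pairs $(e,z)$ that satisfy (6) for all $\phi$, with $\eta/2$ in place of $\eta$, has probability tending to one.

**Stability.** Apply bounded differences to the Hamming distance from $\mathcal A$. With probability $1-e^{-\Omega(N)}$, the pair $(e,z)$ is within $\rho N$ coordinates of $\mathcal A$. By Assumption 1, changing $O(\rho N)$ coordinates moves $e$ and $W(z)$ by $O(\sqrt\rho)$ in $\|\cdot\|_2$. It therefore moves both averages in (6) by $O(\sqrt\rho)$. For small $\rho$, it remains to couple $z$ with the process so that $|\mu^t|\le\rho$ implies $\|R^t-z\|_1=O(\rho)$.

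**Coupling.** Rebias each $s_i^t$ to a fair sign $z_i'$, and put $z=z'e^t$. This vector is uniform and independent of $e^t$. By Hoeffding's inequality, with probability $1-e^{-\Omega(N)}$ we have $|\langle e^t\rangle-\lambda|\le\eta$ and, for $t\ge2$,
$$\|R^t-z\|_1\le\delta+\|\bar s^t\|_1+\rho,\qquad|\mu^t-g(\mu^{t-1})|\le\rho .$$
The second bound uses the concentration of $\langle e^{t-1}\rangle$ and $\langle Y^t\rangle$, together with $\|X^{t-1}-\mu^{t-1}\|_2\to0$ and $\delta\to0$.

If $|\mu^t|\le\rho$, then $g'\ge1/M$ and $g(0)\to0$ give $\mu^{t-1}=O(\rho)$. Hence $\|\bar s^t\|_1\le f(0)+M\|X^{t-1}\|_1=O(\rho)$, as required. For $t=1$, we have $\mu^1>\lambda/2>\rho$ with probability $1-e^{-\Omega(N)}$. ∎

### B. The Tolerance Threshold

Let $L=g'(0)=cf'(0)$. For $0\le\delta\le1$, define
$$v(\delta)=\max\big(\{0\}\cup\{v\in[0,\lambda]:g(v-\delta)\ge v\}\big),\qquad \Lambda(v)=\mathbb E\Big|v+\frac{LZ}{\sqrt k}\Big|,$$
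$$\delta^*=\sup\{\delta\in[0,1]:\Lambda(v(\delta))\ge\delta\},\qquad m^*=N\delta^*/2 .\tag{7}$$
Here $v(\delta)$ is the mean of the intended reports that survives sustained pressure from the attacker. The quantity $\Lambda(v)$ is the budget needed to erase a slot with that mean.

The function $v$ is nonincreasing, and $\Lambda$ is even and increasing on $[0,\infty)$. Therefore
$$\Lambda(v(\delta))\ge\delta^*\ \text{ for }\delta<\delta^*,\qquad\Lambda(v(\delta))\le\delta^*\ \text{ for }\delta>\delta^* .\tag{8}$$
Let $\Delta=\max_{0\le x\le1}(g(x)-x)$, so that $g(0)\le\Delta\le\lambda$. If $x$ attains this maximum, then $v(\Delta)\ge x+\Delta$. If $\delta>\Delta$, no $v\ge\delta$ satisfies $g(v-\delta)\ge v$, and so $v(\delta)\le g(0)$. Since $|v|\le\Lambda(v)\le|v|+\Lambda(0)$,
$$\max\{\Delta,\Lambda(0)\}\le\delta^*\le\max\{\Delta,\,g(0)+\Lambda(0)\},\qquad\Lambda(0)=L\sqrt{\frac2{\pi k}} .\tag{9}$$

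**Theorem 3 (Exact tolerance).** *Let Assumptions 1 and 2 hold, with $T/\sqrt k\to\infty$ and $\ln T=o(N/k)$. Fix $\eta>0$.*

*(a) If $m\le(1-\eta)m^*$, some causal fusion rule tracks for $T$ slots.*

*(b) If $m\ge(1+\eta)m^*$, some attack makes every causal fusion rule err in slot $T$ with probability at least $1/2-o(1)$.*

*Proof.* It suffices to treat $\delta=(1\mp3\eta)\delta^*$ for small $\eta$, along subsequences on which $\sqrt k\delta^*$ is bounded or tends to infinity. Rounding is negligible, because $\delta^*=\Omega(k^{-1/2})$. Since $\ln T=o(N/k)$, the accuracies in Lemmas 3 and 4 may tend to zero slowly while a union bound over $T$ slots still applies. In particular, with probability $1-o(1)$,
$$\langle Y^1\rangle=\lambda+o(\delta^*),\qquad\langle Y^{t+1}\rangle=g(\mu^t)+o(\delta^*)\quad\text{for all }t<T .\tag{10}$$

**(a)** Put $\delta_1=(1-\eta)\delta^*$ and $v_1=v(\delta_1)$, so that $\Lambda(v_1)\ge\delta^*$ by (8). We claim that $|g(\mu^t)|\ge v_1$ for all $t<T$. This is trivial if $v_1=0$. Otherwise, $\langle Y^t\rangle\ge v_1-o(\delta^*)$ implies $\mu^t\ge v_1-\delta_1$ and hence $g(\mu^t)\ge v_1$. The claim follows from (10) by induction.

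The fusion center decides slot 1 by majority, which is correct because $\delta^*\le\lambda+o(1)$. If $\hat\theta^t$ is correct, it knows $X^t$. It then chooses weights $\psi\in[-1,1]^N$ from $X^t$ and outputs $\operatorname{sgn}\langle r^{t+1}\psi\rangle$. This is correct whenever $\langle Y^{t+1}\psi\rangle>\delta$.

If $|g(\mu^t)|\ge\delta_1$, the constant weight $\operatorname{sgn}g(\mu^t)$ succeeds by (10).

Otherwise $v_1<\delta_1$, so $\delta^*\le\Lambda(v_1)\le\delta_1+\Lambda(0)$ and $\delta^*\le\Lambda(0)/\eta$. Since $g(0)\le\delta^*$ and $g'\ge1/M$, the quantities $\delta$, $f(0)$ and $\mu^t$ are all $O(k^{-1/2})$. Thus (6) applies. For a large constant $K$, take
$$U=\sqrt k\,(g(0)+LX^t),\qquad\psi=[KU]_1 .$$
Taylor's formula gives
$$\sqrt k\,\mathbb E[Y_i^{t+1}\mid\mathcal F_t]=U_i+\lambda f'(0)(e_i^t-\lambda)\sqrt kX_i^t+O\big(\sqrt k(X_i^t)^2\big).$$
The last term averages to $O(k^{-1/2})$. Both $U_i\psi_i$ and $\sqrt kX_i^t\psi_i$ are functions of $W_i^t$ with bounded Lipschitz constants and bounded values at $0$. By (6) and the inequality $z[Kz]_1\ge|z|-1/K$,
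$$\mathbb E[\langle Y^{t+1}\psi\rangle\mid\mathcal F_t]\ge\Lambda(g(\mu^t))-\frac{1/K+o(1)}{\sqrt k}\ge\delta_1 .$$
The last step uses $\Lambda(g(\mu^t))\ge\Lambda(v_1)\ge\delta^*$. By Hoeffding's inequality the decision fails with probability $e^{-\Omega(N/k)}$, and a union bound proves (a).

**(b)** Put $\delta_1=(1+\eta)\delta^*$. We first choose a target $x_0\in[-\delta_1,0]$ such that
$$g(x_0)\ge0,\qquad g(x)-x\le\delta_1\quad\text{for all }x\ge x_0 .\tag{11}$$

*Case 1: $\sqrt k\delta^*\to\infty$.* Take $x_0=0$. Then (11) follows from (9).

*Case 2: $\sqrt k\delta^*$ is bounded.* Let $v_1=v(\delta_1)$, so that $v_1\le\Lambda(v_1)\le\delta^*$. If $v_1>0$, maximality gives $g(v_1-\delta_1)=v_1$, and we take $x_0=v_1-\delta_1$. If $v_1=0$, then $g(-\delta_1)\le0\le g(0)$, and we take the zero of $g$. In both situations $g(x_0)=v_1$. Every $x>x_0$ has $x+\delta_1>v_1$, so maximality and $g\le\lambda$ give (11).

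In each slot before $T$, the attacker looks only at $Y^t$ and moves $\mu^t$ as close to $x_0$ as the budget permits. Equations (10) and (11) give, by induction,
$$x_0-2/N\le\mu^{t+1}\le\max\{x_0+2/N,\ \mu^t-\eta\delta^*\}.$$
After $O(1/\delta^*)=O(\sqrt k)$ slots, $\mu^t$ therefore stays within $2/N$ of $x_0$. In particular this holds at $t=T-2$ and $t=T-1$.

Apply Lemma 1 at $t=T-1$. In Case 1, $\|X^t\|_2=O(k^{-1/2})$, so (4) gives $\|b\|_1\le g(0)+O(k^{-1/2})$. In Case 2, both $\|X^t\|_2$ and $\|\bar s^t\|_2$ are $O(k^{-1/2})$, so (4) and (6) give $\|b\|_1=\Lambda(v_1)+o(k^{-1/2})$. In both cases $\|b\|_1\le(1+o(1))\delta^*$.

In slot $T$, rebias every $Y_i^T$ to mean $0$. The flips are conditionally independent, with expected number $N\|b\|_1/2$, so they fit the budget with probability $1-o(1)$. If they are always carried out, $r^T$ is uniform and independent of $\theta^T$ and of all earlier reports. Aborting at the budget changes probabilities by $o(1)$, which proves (b). ∎

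### C. Effect of Selection

**Corollary 1.** *In the setting of Theorem 3:*

*(a) If $\Delta=0$, then $m^*=LN/\sqrt{2\pi k}$. In particular, neutral imitation has*
$$m^*=\frac{(1-2\varepsilon)^2N}{\sqrt{2\pi k}} .$$

*(b) If $f$ is fixed and $\Delta>0$, then $m^*\sim\Delta N/2$, and majority voting attains this tolerance.*

*(c) For DB updating with the payoff ordering of [1] and $\alpha=\omega/\sqrt k$, where $\omega\ge0$ is fixed, put $\chi=\lambda\omega(u_{ns}+u_{nd}-u_{ms}-u_{md})/4$. Then $\sqrt k\delta^*$ tends to the unique solution $a$ of*
$$a=\mathbb E\Big|\frac{(\chi-ca)_+}{1-c}+cZ\Big| .$$

*Proof.* The thresholds in (a) and (b) follow from (9). For majority voting, let $x$ attain $\Delta$ and let $\delta\le(1-\eta)\Delta$. Since $\lambda\ge g(x)=x+\Delta$, induction using (10) gives $\mu^t>x\ge0$ for all $t\le T$.

For (c), equation (2) gives $\sqrt kg(0)\to\chi$, and $g'\to c$ uniformly. Hence $\sqrt k\,v(a/\sqrt k)\to(\chi-ca)_+/(1-c)$ for each $a>0$. This limit is continuous and nonincreasing in $a$, so (7) gives the claim. ∎

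Selection thus leaves the leading-order tolerance unchanged as long as $\chi\le c^2\sqrt{2/\pi}$. Up to that point, the attacker can cancel the bias toward honesty in advance by steering the mean.

## VI. Optimal Fusion and Mission Lifetime

Return to neutral imitation, and let $m=\lfloor aN/(2\sqrt k)\rfloor$ for a constant $a>0$. The threshold is $a^*=c\sqrt{2/\pi}$. For $0<a\le a^*$, define $\tau=\tau(a)\ge0$ and $\mathcal E(a)$ by
$$\mathbb E(c|Z|-\tau)_+=a,\qquad\mathcal E(a)=\tfrac12\,\mathbb E\big[\min(c|Z|,\tau)^2\big].\tag{12}$$
The function $\mathcal E$ is continuous. It decreases from the limit $c^2/2$ at $a=0$ to the value $0$ at $a^*$.

**Theorem 4 (Exact lifetime).** *Let $f(x)=x$, let Assumption 1 hold, and fix $\eta>0$.*

*(a) If $a<a^*$ and $\ln T\le(\mathcal E(a)-\eta)N/k$, rule (3) with $\psi(x)=[c\sqrt k\,x]_\tau$ tracks for $T$ slots against $m$ alterations in every slot.*

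*(b) If $a<a^*$ and $\ln T\ge(\mathcal E(a)+\eta)N/k$, an attack with at most $m$ alterations in total blinds from slot $T$.*

*(c) If $a>a^*$, the conclusion of (b) holds as soon as $T/\ln k\to\infty$.*

*Proof.* **(a)** Put $U=c\sqrt kX^t$ and $\psi=[U]_\tau$. The attack in slot $t+1$ changes $\sqrt k\langle Y^{t+1}\psi\rangle$ by at most $a\tau$. Given $\mathcal F_t$, the $Y_i^{t+1}$ are independent with means $e_i^tU_i/(\lambda\sqrt k)$. Apply Markov's inequality and Hoeffding's lemma to $\exp(-\sum_iY_i^{t+1}\psi_i/\sqrt k)$. This gives
$$\Pr\big(\langle R^{t+1}\psi\rangle\le0\mid\mathcal F_t\big)\le e^{-IN/k},\qquad I=\frac{\langle e^tU\psi\rangle}{\lambda}-\frac{\langle\psi^2\rangle}2-a\tau .$$
The event of Lemma 4 fails with probability $e^{-\Omega(N)}$, which is negligible on the scale $N/k$. So does the majority decision in slot 1. It therefore suffices to show that $I\ge\mathcal E(a)-\eta/2$ on the event of Lemma 4, taken with a small enough accuracy.

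Suppose first that $\sqrt k|\mu^t|>K$. We have $U_i\psi_i=\tau c\sqrt k|\mu^t|+O(1+|W_i^t|)$ and $\langle e^t\rangle\ge\lambda/2$. Hence $I\ge\tau cK/2-O(1)$, which suffices for a large constant $K$.

Suppose now that $\sqrt k|\mu^t|\le K$, so that (6) applies. Huber's function
$$H(z)=z[z]_\tau-\tfrac12[z]_\tau^2=\tfrac12\min(|z|,\tau)^2+\tau(|z|-\tau)_+$$
is even, convex and Lipschitz. Since $I=\langle H(U)\rangle+\langle(e^t-\lambda)U\psi\rangle/\lambda-a\tau$, (6) gives
$$I\ge\mathbb EH(cZ+c\sqrt k\mu^t)-a\tau-\frac\eta2\ge\mathbb EH(cZ)-a\tau-\frac\eta2=\mathcal E(a)-\frac\eta2 .$$
The middle step holds because $\mathbb EH(cZ+w)$ is even and convex in $w$.

**(b)** Choose $a'\in(0,a)$ with $\mathcal E(a')<\mathcal E(a)+\eta/2$, and let $\tau'=\tau(a')$. Use the waiting attack with
$$b_i'=\operatorname{sgn}(b_i)\big(|b_i|-\tau'/\sqrt k\big)_+,\qquad h=(N/k)^{3/4}.$$
Before the trigger nothing is altered, so Lemma 3 gives $\mu^{j+1}=c\mu^j+o(k^{-1/2})$ throughout a block of length $O(\ln k)$, with probability $1-o(1)$. For a long enough such block, both $\mu^{t-1}$ and $\mu^t$ are then $o(k^{-1/2})$ at its next-to-last slot $t$, whatever happened before the block.

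It follows that $\|X^{t-1}\|_2$, $\|X^t\|_2$ and $\|b\|_2$ are $O(k^{-1/2})$. By (4), $\|\sqrt k\,b-cW^t\|_1=o(1)$. Combining (6), (12) and the bound $1/(1-b_i^2)\le1+b_i^2/(1-c)$, we obtain, with probability $1-o(1)$,
$$D\le(\mathcal E(a')+o(1))\frac Nk,\qquad\bar K\le(a'+o(1))\frac N{2\sqrt k}.\tag{13}$$
Take (13), which is $\mathcal G_t$-measurable, as the readiness condition. Then $\zeta\to0$, and the trigger has probability at least $\exp(-(\mathcal E(a')+o(1))N/k)$. Since $a'<a$, Lemma 2 shows that the attack aborts with probability $o(1)$. Thus (5) holds.

**(c)** Repeat this argument with $a'=a^*$, $\tau'=0$ and $h=1$. Now $D=0$, so the trigger has probability $1/e$, and (5) holds whenever $T/\ln k\to\infty$. ∎

**Remark 2.** The fusion rule in Theorem 4 faces $m$ alterations in every slot, while the attacker uses $m$ in the whole mission. Under neutral imitation, renewing the budget therefore changes neither the threshold nor the lifetime exponent.

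## VII. Conclusion

This paper determined the Byzantine tolerance of a synchronously imitating swarm. Under neutral imitation it is of order $N/\sqrt k$ on every regular network, over the mission lengths stated in Section IV. On expanders of growing degree, formula (7) gives its exact leading term for smooth monotone rules without a bias toward misreporting. For neutral imitation on those networks, clipped differential fusion attains the optimal lifetime $\exp((\mathcal E(a)+o(1))N/k)$.

The results assume an honest start, a known regular graph, broadcast reports, and revision of every strategy in every slot. They do not cover asynchronous updating, in which a retained strategy gives the fusion center an additional signal. The exact constants are asymptotic in the degree. For attackers that must be placed in advance, Theorems 1 and 2(c) leave a gap of a factor $O(\sqrt{\ln N})$.
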